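\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}

\newcommand{\algbox}[2]{\par\medskip\noindent\fbox{\begin{minipage}{15cm}
{\bf Algorithm -- #1}{\sf #2}{\bf end Algorithm}\end{minipage}}\par\medskip}

\begin{document}

\title{Dealing Out the Holidays\\ or\\ A Short Proof of the Color Bound for\\ Periodic Scheduling of Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\em Holiday Gathering Problem} asks for an infinite sequence of independent sets of a graph in which every node appears often. Amir, Kapah, Kopelowitz, Naor and Porat used the Elias omega code to show that any legal coloring by positive integers yields a periodic solution in which color $c$ has period at most $2^{1+\log^*c}\phi(c)$. Here logarithms are binary, and $\phi(c)$ is the product of those numbers among $c,\log c,\log\log c,\ldots$ that exceed $1$.

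We prove this theorem from scratch in a few lines, without codes. Color $1$ starts with all the holidays, and each color $k$ in turn keeps every other holiday that it holds and deals the rest, like cards, to the colors $2^k,\ldots,2^{k+1}-1$. No conflict can arise, and the recurrence for the periods mirrors the definition of the bound. With unequal shares the same argument gives period at most $6\phi(c)$.

We also revisit the accompanying lower bound. When each holiday serves at most one color, period $O(\beta^{\log^*c}\phi(c))$ is possible exactly for $\beta>\ln 2$. Finally, dealing gives a centralized construction with period at most $2d$ for each node of degree $d\ge1$.
\end{abstract}

\section{Introduction}\label{s:int}

A married couple can attend only one holiday dinner at a time, so two families joined by a marriage cannot both have a full table on the same evening. Somebody has to wait, and every family would like the wait to be short and predictable. Amir, Kapah, Kopelowitz, Naor and Porat~\cite{AKKNP} named this the {\em Holiday Gathering Problem}. Families are the nodes of a graph, marriages are its edges, and the families that are {\em happy} on a given holiday must form an independent set. Radios that take turns on a shared channel face the same problem.

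\paragraph{From colors to calendars:} Once the graph is legally colored by positive integers, it suffices to give disjoint sets of holidays to the colors. If these sets are arithmetic progressions, fixed once and for all, then a family can read its entire future from its color. The main theorem of~\cite{AKKNP} (Theorem~4.2 there) says that this can be done so that color $c$ has period at most
\[
2^{1+\log^*c}\phi(c),\qquad\text{where}\quad \phi(c)=c\cdot\log c\cdot\log\log c\cdots .
\]

\paragraph{Are codes needed?} The known proof has four steps. One defines the Elias omega code. One invokes the fact that it is prefix-free. One turns codewords into disjoint progressions, by matching reversed codewords with the low-order bits of the holiday number. Lastly, one writes the codeword length as a sum of nested rounded logarithms, estimates it, and exponentiates. We replace all four steps by a rule for passing holidays from color to color and a one-line induction.

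\subsection{Our Goals}

We ask three things of a proof.
\begin{itemize}
\item {\bf Full strength:} It should apply to every legal coloring and give the stated bound, constant included, for every color.
\item {\bf Lightweight:} A node should find its schedule quickly from its own color, without communication.
\item {\bf Self-contained:} It should quote nothing from coding theory and should not need to sum a series.
\end{itemize}

\subsection{Our Results and Techniques}

Our tool is the fact that an arithmetic progression, dealt out like a deck of cards, falls into arithmetic progressions.
\begin{enumerate}
\item {\bf A short proof of the color bound} (Theorem~\ref{t:main}). This is the purpose of the paper, and it depends on none of the items below. Disjointness is automatic because holidays change hands and are never copied. The periods are compared directly with the recursive definition of the bound, so iterated logarithms are never expanded.

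\item {\bf A corrected lower bound} (Theorem~\ref{t:lower}). For schedules that serve at most one color per holiday, a lower bound of $\Omega(\phi(c))$ is stated in~\cite[Theorem~4.1]{AKKNP}. We prove it with natural logarithms and for infinitely many $c$. With binary logarithms it is false: period $O(\beta^{\log^*c}\phi(c))$ is possible if and only if $\beta>\ln2$.

\item {\bf Period at most $6\phi(c)$} (Theorem~\ref{t:six}). Dealing according to $1=\frac12+\frac13+\frac16$, in place of $1=\frac12+\frac12$, removes the factor $2^{\log^*c}$. The induction is just as short.

\item {\bf The degree bound} (Theorem~\ref{t:degree}). Dealing along maximum cuts recovers the period $2d$ of~\cite{AKKNP} for nodes of degree $d\geq1$. This construction is centralized, and we do not recover their fast distributed implementation.
\end{enumerate}

\subsection{Related Work}\label{ss:related}

The closest work is~\cite{AKKNP}. The most recent treatment of the color bound that we know of is by Cai, Chen, Du, Kopelowitz, Pettie and Plosk~\cite[Section~4]{CCDKPP}, who use such a schedule for contention resolution. It also goes through the omega code, its prefix-freeness and its length formula.

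The idea of reducing $c$ to $\lfloor\log c\rfloor$ recursively is due to Levenshtein~\cite{Lev} and Elias~\cite{Elias}; see also Bentley and Yao~\cite{BY}, Ahlswede, Han and Kobayashi~\cite{AHK} and Filmus~\cite{Filmus}. We retain that idea and apply it to the holidays themselves. The periods in Theorem~\ref{t:main} equal those given by the omega code, so our contribution there is the proof. Repeated round-robin splitting is a standard source of perfectly periodic schedules, known as tree scheduling; see Bar-Noy, Dreizin and Patt-Shamir~\cite{BDP}.

Another route to such bounds is to estimate a series, round the periods to powers of two, and pack them greedily, as in the converse of Kraft's inequality~\cite{Kraft} and in pinwheel scheduling~\cite{HMRTV}. Leung-Yan-Cheong and Cover~\cite{LC} showed that $\sum_c1/\phi(c)$ converges, and Rissanen~\cite{Ris} evaluated it as about $2.865$. The existence of periods below $6\phi(c)$ follows from this. The point of Theorem~\ref{t:six} is that it needs neither the series nor the packing. Likewise, Theorem~\ref{t:lower} transfers to schedules what is known about codeword lengths~\cite{LC,AHK}, and we claim no novelty for its calculation. The use of maximum cuts to halve degrees goes back at least to Lov\'asz~\cite{Lovasz}.

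\section{Preliminaries}\label{s:p}

Let $G=(P,E)$ be a finite simple graph. Holidays and colors are positive integers. A {\em schedule} specifies the holidays on which each node is happy, in such a way that adjacent nodes are never happy together.

\begin{definition}
A {\em hand} of {\em period} $r$ is a set of holidays $\{a,a+r,a+2r,\ldots\}$ with $1\le a\le r$. To {\em deal} it to $m$ players is to give its elements, in increasing order, to the players in rotation. Each player gets a hand of period $mr$. A schedule is {\em periodic} if the happy holidays of each node form a hand.
\end{definition}

Logarithms are binary unless stated otherwise.

\begin{definition}\label{d:phi}
For real $x\le1$ let $\phi(x)=1$ and $\log^*x=0$. For $x>1$ let $\phi(x)=x\,\phi(\log x)$ and $\log^*x=1+\log^*(\log x)$.
\end{definition}

This is the function $\phi$ of~\cite[Definition~4.1]{AKKNP}; the Appendix comments on writing it as a product. The bound to be proved is $F(x)=2^{1+\log^*x}\phi(x)$. By definition,
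\begin{equation}\label{e:F}
F\ge2,\qquad\text{and}\qquad F(x)=2x\,F(\log x)\quad\text{for }x\ge2 .
\end{equation}

\section{A Periodic Lightweight Color-bound Algorithm}\label{s:color}

We read~\eqref{e:F} as an instruction: to obtain the hand of a color, go to its logarithm, deal, and halve.

\algbox{Keep Half, Deal Half}{
\begin{enumerate}
\item Color $1$ receives all the holidays.
\item For $k=1,2,3,\ldots$: color $k$ deals the hand it received into two halves, keeps the first, and deals the second to the $2^k$ colors $2^k,\ldots,2^{k+1}-1$.
\item A node is happy on the holidays kept by its color.
\end{enumerate}}

\begin{theorem}\label{t:main}
For every legal coloring of $G$ by positive integers, Keep Half, Deal Half gives a periodic schedule in which a node of color $c$ has period at most $2^{1+\log^*c}\phi(c)$.
\end{theorem}

\begin{proof}
A color $c\ge2$ receives exactly one hand. It comes from $k=\lfloor\log c\rfloor<c$, so it arrives before the turn of $c$. A holiday has one owner at a time, so the kept hands are disjoint and adjacent nodes are never happy together.

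Let $\pi(c)$ be the period of the hand kept by $c$. Both halves made by $k$ have period $\pi(k)$. One of them is dealt to $2^k$ colors, and $c$ keeps half of its share. Hence $\pi(c)=2\cdot2^k\pi(k)$.

We show by induction on $c$ that $\pi(c)\le F(x)$ for all real $x\ge c$. First, $\pi(1)=2\le F(x)$. For $c\ge2$ we have $k\le\log x$, and so
\[
\pi(c)=2\cdot2^k\,\pi(k)\le 2x\,F(\log x)=F(x).\qedhere
\]
\end{proof}

\noindent{\bf Example:} Color $1$ keeps the odd holidays. It deals $2,6,10,\ldots$ to color $2$ and $4,8,12,\ldots$ to color $3$. Color $2$ keeps $2,10,18,\ldots$ and deals $6,14,22,\ldots$ to the colors $4,5,6,7$. The first sixteen holidays end up with the colors
\[
1,2,1,3,1,4,1,8,1,2,1,3,1,5,1,9 .
\]

Nobody has to run the infinite loop. If $a(c)$ is the first holiday of color $c$, then $a(1)=1$, $\pi(1)=2$, and for $k\ge1$ and $0\le i<2^k$,
\[
a(2^k+i)=a(k)+\bigl(i+\tfrac12\bigr)\pi(k),\qquad \pi(2^k+i)=2^{k+1}\pi(k).
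\]
A node therefore finds its schedule from its color alone, in at most $\log^*c$ steps of this recursion.

\subsection{Lower Bounds}\label{ss:lower}

How far can Theorem~\ref{t:main} be improved if each holiday is to serve at most one color? For the negative answers we allow schedules that are not periodic and that depend on the number of colors.

\begin{definition}
A function $f:\mathbb N\to\mathbb N$ is {\em attainable} if for every $n$ there are disjoint sets of holidays $T_1,\ldots,T_n$ such that $T_c$ meets every run of $f(c)$ consecutive holidays.
\end{definition}

The set $T_c$ contains at least $m/f(c)$ of the first $m=f(1)\cdots f(n)$ holidays. Hence, as observed in~\cite{AKKNP}, an attainable $f$ satisfies
\begin{equation}\label{e:density}
\sum_{c\ge1}\frac1{f(c)}\le1 .
\end{equation}
Write $\phi_b$ for the function $\phi$ defined with logarithms to base $b$, so that $\phi=\phi_2$.

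\begin{theorem}\label{t:lower}
Fix $\beta>0$ and let $g(c)=\beta^{\log^*c}\phi(c)$.
\begin{enumerate}
\item[(a)] No attainable function is $O(\phi_e)$. In particular, an attainable $f$ has $f(c)\ge\phi_e(c)$ for infinitely many $c$.
\item[(b)] If $\beta\le\ln2$, then no attainable function is $O(g)$.
\item[(c)] If $\beta>\ln2$, then the colors can be given disjoint hands of periods $O(g(c))$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $b\in\{2,e\}$ put $t_{-1}=0$, $t_j=b^{t_{j-1}}$ and $I_j=(t_{j-1},t_j]$. We have $\phi_b=1$ on $I_0=(0,1]$. The substitution $y=\log_bx$ and induction give, for $j\ge1$,
\[
\int_{I_j}\frac{dx}{\phi_b(x)}=\ln b\int_{I_{j-1}}\frac{dy}{\phi_b(y)}=(\ln b)^j .
\]
The function $\phi_b$ is nondecreasing, since $\phi_b(x)$ is the product of those of $x,\log_bx,\ldots$ that exceed $1$. So the sum of $1/\phi_b(c)$ over the integers $c\in I_j$ differs from this integral by at most $1/\phi_b(t_{j-1})\le1/t_{j-1}\le2^{1-j}$. As $\ln b>1/2$, that sum is $(1+o(1))(\ln b)^j$.

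For $b=e$ it follows that $\sum_c1/\phi_e(c)$ diverges. For $b=2$ we have $\log^*c=j$ on $I_j$, so $S=\sum_c1/g(c)$ is finite exactly when $\beta>\ln2$. Together with~\eqref{e:density}, this proves (a) and (b).

For (c), round $Sg(c)$ up to a power of two $q(c)<2Sg(c)$. Then $\sum_c1/q(c)\le1$. Each value of $q$ occurs finitely often, so we may serve the colors in nondecreasing order of $q$, giving each color $c$ a residue class modulo $q(c)$. When $c$ is served, the moduli of the earlier colors $c'$ divide $q(c)$, and their classes cover a fraction $\sum_{c'}1/q(c')<1$ of the residues modulo $q(c)$. Color $c$ takes an uncovered residue.
\end{proof}

Taking $\beta=3/4$ gives periods $o(\phi(c))$. Thus the lower bound $\Omega(\phi(c))$ does not hold with binary logarithms.

\subsection{Upper Bound -- Unequal Shares}\label{ss:six}

Theorem~\ref{t:lower} shows that the factor $2^{\log^*c}$ is unnecessary, but in its greedy packing each color has to look at all the earlier ones. Dealing also removes the factor, and a color still needs only its at most $\log^*c$ ancestors. The dealer keeps less and favors the smaller colors.

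\algbox{A Half, a Third and a Sixth}{
\begin{enumerate}
\item Color $1$ keeps the holidays $1,5,9,\ldots$. Color $2$ receives the even holidays, and color $3$ receives $3,7,11,\ldots$.
\item For $k=2,3,\ldots$, with $n=2^k$: color $k$ deals the hand it received into two halves.
\begin{enumerate}
\item It deals the first half to the $n/2$ colors in $[n,3n/2)$.
\item It deals the second half into three hands. It keeps one, deals one to the $n/4$ colors in $[3n/2,7n/4)$, and deals one to the $n/4$ colors in $[7n/4,2n)$.
\end{enumerate}
\item A node is happy on the holidays kept by its color.
\end{enumerate}}

\begin{theorem}\label{t:six}
For every legal coloring of $G$ by positive integers, this algorithm gives a periodic schedule in which a node of color $c$ has period at most $6\phi(c)$.
\end{theorem}

\begin{proof}
The kept hands are disjoint as before, and color $1$ has period $4$. A color $c\ge2$ receives one hand, say of period $r(c)$, and keeps a hand of period $6r(c)$. We show that $r(c)\le\phi(c)$. We have $r(2)=2=\phi(2)$ and $r(3)=4<3\log3=\phi(3)$. For $c\ge4$ let $k=\lfloor\log c\rfloor$ and $n=2^k$. The ratio $r(c)/r(k)$ is $2\cdot n/2=n$ in step (a) and $6\cdot n/4=3n/2$ in step (b). In both cases it is at most $c$. By induction and the monotonicity of $\phi$,
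\[
r(c)\le c\,r(k)\le c\,\phi(\log c)=\phi(c).\qedhere
\]
\end{proof}

The bound $6\phi(c)$ is smaller than $F(c)$ for all $c\ge3$. To respect $F$ at $c=1,2$ as well, give the odd holidays to color $1$ and run this algorithm on the even holidays, with every color increased by one. The colors $1,2,3,4$ get the periods $2,8,24,48$, while $F$ takes the values $2,8,24\log3,64$. A color $c\ge5$ gets period at most $12\phi(c)$, while $F(c)\ge16\phi(c)$. This is a second proof of the color bound of~\cite{AKKNP}, by a schedule that beats it by an unbounded factor.

\section{A Periodic Degree-bound Algorithm}\label{s:degree}

The degree bound has a short greedy proof in~\cite[Section~5]{AKKNP}. For completeness we derive it by dealing.

\algbox{Cut and Deal}{
\begin{enumerate}
\item All the nodes form one group, whose hand consists of all the holidays.
\item While nodes remain, do the following in every group.
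\begin{enumerate}
\item Each node with no neighbor in the group adopts the group's hand as its happy holidays and leaves.
\item Split the other nodes into two groups by a maximum cut of the subgraph they induce, and deal the hand to these two groups.
\end{enumerate}
\end{enumerate}}

\begin{theorem}\label{t:degree}
Cut and Deal gives a periodic schedule in which a node of degree $d\ge1$ has period at most $2d$.
\end{theorem}

\begin{proof}
Two neighbors both remain until a cut separates them, and from then on they are confined to disjoint hands. In a maximum cut a node has at most half of its neighbors on its own side, since otherwise moving it would enlarge the cut. After $j$ cuts, a node of degree $d$ thus has at most $d/2^j$ neighbors in its group, whose hand has period $2^j$. So it leaves after at most $\lfloor\log d\rfloor+1$ cuts.
\end{proof}

Any cut that cannot be enlarged by moving one node will do, and local search finds such a cut in at most $|E|$ moves.

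\section{The Dynamic Setting and Open Problems}\label{s:dynamic}

The hands of Theorems~\ref{t:main} and~\ref{t:six} do not depend on the graph. As in~\cite{AKKNP}, if a new marriage forces a node to change its color, then that node computes its new hand and nobody else is disturbed. Cut and Deal offers no such guarantee.

What is the least constant $K$ for which the colors can be given disjoint hands of periods at most $K\phi(c)$? By~\eqref{e:density} and the packing in Theorem~\ref{t:lower}, it lies between $\sum_c1/\phi(c)\approx2.865$ and twice that number. We do not know its value, or whether dealing can attain it.

\appendix
\section*{Appendix}

\section{Details for the Product Form of the Bound}

In~\cite{AKKNP} the function $\phi(c)$ is also written as $\prod_{i=0}^{\log^*c}\log^{(i)}c$, where $\log^{(i)}$ is the $i$-fold logarithm. There are two ways to make this agree with the recursive definition. One may count the last factor, which lies in $(0,1]$, as $1$. This gives the bound $F$ used above. Alternatively, one may let $\log^*x$ be the largest $i$ with $\log^{(i)}x\ge1$. The resulting function $F$ on $[1,\infty)$ still satisfies~\eqref{e:F}, so the proof of Theorem~\ref{t:main} applies word for word.

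The remaining reading, which retains a last factor smaller than $1$, gives a bound that no schedule can meet.

\begin{observation}
With $\log^*$ as in Definition~\ref{d:phi}, no attainable function is bounded above by $\Psi(c)=2^{1+\log^*c}\prod_{i=0}^{\log^*c}\log^{(i)}c$.
\end{observation}

\begin{proof}
Use the notation of Theorem~\ref{t:lower} with $b=2$. Let $j\ge1$, $T=t_{j-1}$ and $c=T+m$ with $1\le m\le T$, so that $c\in I_j$. For $i<j$ we have $\log^{(i)}T\ge1$, and induction on $i$ gives $\log^{(i)}c\le2\log^{(i)}T$. Hence $\phi(c)\le2^j\phi(T)$. The function $\log^{(j)}$ vanishes at $T$, and its derivative on $I_j$ is $(\ln2)^{-j}/\phi(x)\le2^j/\phi(T)$. Therefore
\[
\Psi(c)=2^{1+j}\phi(c)\log^{(j)}c\le2\cdot8^jm .
\]
Summing over $m$ gives $\sum_c1/\Psi(c)\ge(\ln t_{j-1})/(2\cdot8^j)$. The right side tends to infinity with $j$, so every function bounded by $\Psi$ violates~\eqref{e:density}.
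\end{proof}

\end{document}
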